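\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{sectsty}
\sectionfont{\centering \Large \scshape}
\subsectionfont{\centering \large \scshape}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Position Uncertainty When Players Know the Date:\\ A Sharp Threshold for Naturally Formed Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Position uncertainty can sustain full contribution to a public good among $N$ self-interested players at a rate of return close to 2. We ask what remains of this when groups form in calendar time. Each player visits a platform once, at a random date which she knows, and those who share a date form a group. The platform observes all visits and commits to what it discloses about earlier dates. For independent and identically distributed dates we find a sharp threshold for the marginal per capita return: $1/(1+e^{\gamma})\approx 0.36$, where $\gamma$ is Euler's constant. Below it nobody contributes, in any Nash equilibrium, under any such policy. Above it, if $N$ is large and the hazard of arriving is small at every date, a two-message policy makes all but a bounded number of players contribute in a sequential equilibrium. For the most favorable distribution of dates, the critical rate of return falls to $(1+o(1))N/\log N$ if messages may also depend on the size of the current group. It falls to order $\sqrt N$ if dates need only be independent, and to $2N/(N+1)$ if they may be correlated.

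\medskip
\noindent\textbf{Keywords}: Public Goods, Position Uncertainty, Groups, Crowd-funding, Information Design, Dickman Function.

\noindent\textbf{JEL Codes}: C72, D82, H41
\end{abstract}

\newpage
\section{Introduction}

When finitely many self-interested players each decide once whether to contribute to a linear public good, a known order of moves rules out cooperation. The last player free-rides, and the rest follows by backward induction. Nishihara (1997) and Gallice and Monz\'on (2019) show that hiding the order breaks this argument, since a player who may have many successors contributes in order to keep them contributing. Anwar, Bruno and SenGupta (2022) extend the idea to groups that move one after another. In a large population with small groups, a rate of return slightly above 2 is enough for full contribution.\footnote{With groups of size $n$ that sample $m>1$ earlier groups, the condition is $r\geq 2N/(N-n(m+1)+2)$. See Proposition 1 of Anwar, Bruno, Foucart and SenGupta (2024).}

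Anwar, Bruno and SenGupta motivate groups by crowd-funding. A platform updates its display with a lag, and the visitors who come between two updates naturally form a group. Their formal model leaves out one feature of this story: a visitor knows the date, and the date is evidence about her position. In this paper we model the story itself. Players arrive at random dates, groups consist of those who arrive together, and everyone can read the calendar. We allow every policy for disclosing the past, so that a negative result cannot be blamed on a poor sampling rule. The platform observes all visits and commits to its policy, but makes no transfers or refunds.

Our main result concerns independent and identically distributed (i.i.d.) dates. Let $r$ be the rate of return, so that $r/N$ is the marginal per capita return, and put
\[
\alpha^*=\frac{1}{1+e^{\gamma}}=0.3595\ldots,
\]
where $\gamma$ is Euler's constant. We show that: (i) if $r/N<\alpha^*$, nobody contributes, whatever the distribution of dates, the policy and the equilibrium (Theorem~\ref{thm:none}); and (ii) if $r/N\geq\alpha>\alpha^*$, all but a bounded number of players can be made to contribute, provided that $N$ is large enough and the hazard of arriving is small enough at every date (Theorem~\ref{thm:all}). A crowd of a thousand therefore needs a return of more than 359, where about 2 suffices without a calendar. The policy in (ii) displays only ``open'' or ``closed''. Toward the end of the campaign it stays open while an exponentially weighted count of recent contributions is high enough.

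We then determine how far the critical return falls when the assumptions are relaxed. In each row below, the critical return is the infimum of those $r$ at which some distribution in the class and some policy admit an equilibrium with contributions.

\begin{center}
\begin{tabular}{llll}
\hline
Dates & Messages depend on & Critical return & \\
\hline
i.i.d. & earlier dates & $(\alpha^*+o(1))N$ & Theorems~\ref{thm:none}, \ref{thm:all}\\
i.i.d. & also current group size & $(1+o(1))N/\log N$ & Theorem~\ref{thm:size}\\
independent & earlier dates & order $\sqrt N$ & Theorem~\ref{thm:asym}\\
arbitrary & earlier dates & $2N/(N+1)$ & Proposition~\ref{prop:corr}\\
\hline
\end{tabular}
\end{center}

\noindent Thus, when only the past is disclosed, a large crowd that knows the date can cooperate at a bounded rate of return only if its arrivals are correlated.

The paper belongs to the literature on position uncertainty cited above and on sequential information design. In Doval and Ely (2020) the designer controls the order of moves as well as what players learn about it. Our platform cannot hide the date. The closest work on that constraint is Jakobsen, S{\o}rensen and Conitzer (2016), who show that some extensive forms cannot be realized exactly when players have clocks, and that all can be realized approximately with correlated random timing. Proposition~\ref{prop:corr} uses their device of a random starting date, and we include it as a benchmark. Related uncertainty stops backward induction in Neyman (1999), Abreu and Brunnermeier (2003) and Moinas and Pouget (2013). Our theorems concern independent dates, where a common random start is unavailable.\footnote{The constant $e^\gamma$ enters through the Dickman function, whose link with exponentially weighted sums over a Poisson process is classical (see Penrose and Wade, 2004). The Laplace-transform solution of the delay equation in Lemma~\ref{lem:v} follows a method familiar from sieve theory (Iwaniec, 1980).}

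Section 2 sets out the model. Section 3 gives the results, first for symmetric and then for asymmetric and correlated dates, and Section 4 concludes. Short proofs appear in the text and the others in the Appendix.

\section{The Model for Dated Groups}

Let $I=\{1,\ldots,N\}$, with $N\geq2$, be the set of players. Nature draws dates $T_1,\ldots,T_N\in\{1,2,\ldots\}$ from a commonly known distribution. Group $t$ is the possibly empty set of players with $T_i=t$. At date $t$ its members simultaneously choose whether to contribute one unit ($a_i=1$) or to defect ($a_i=0$). Each player moves once and receives
\[
u_i=\frac rN\sum_{j\in I}a_j-a_i,\qquad 0<r<N.
\]
Put
\[
\theta=\frac Nr-1\qquad\text{and}\qquad Z_i=\sum_{j\in I}a_j\one\{T_j>T_i\}.
\]
A contribution pays for itself if it brings about $\theta$ further contributions, and $Z_i$ is the number of contributions made after Player $i$'s date. Note that $r/N<\alpha^*$ if and only if $\theta>e^\gamma$.

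The history before date $t$ lists who came at each earlier date and what they did. The platform privately draws a random seed, independent of the dates. A \emph{policy} gives each member $i$ of Group $t$ a message $\zeta$, which is a measurable function of $i$, $t$, the seed and the history before $t$. Messages may thus be private and correlated. Only in Section~\ref{sec:size} do we consider \emph{size-dependent policies}, whose messages may also depend on the size of Group $t$.

The policy is commonly known. A player observes her date and her message and nothing else, and her strategy $\sigma_i(t,\zeta)$ is her probability of contributing. We represent mixing by independent private seeds. Our negative results hold for all Nash equilibria. Our positive results give sequential equilibria (Kreps and Wilson, 1982).\footnote{The games we construct have countably many information sets. We call beliefs consistent if, at each information set, they are the limit of Bayesian beliefs along a sequence of completely mixed profiles converging to the given one.}

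All our constructions have the same form. A \emph{schedule} specifies, for every $t$, an indicator $o_t$ that depends on the seed and on the arrivals before $t$, but not on actions. In Section~\ref{sec:size} it may also depend on the size of Group $t$. The associated \emph{open/closed policy} shows Group $t$ the message ``open'' if $o_t=1$ and nobody has yet defected after seeing ``open''. Otherwise it shows ``closed''. The intended profile of play is
\[
\sigma_i^*(t,\zeta)=\begin{cases}1,&\zeta=\text{open},\\ 0,&\zeta=\text{closed}.\end{cases}
\]

\section{Results}

We begin with the incentive constraint that underlies every result. It applies to any distribution of dates, and also to size-dependent policies.

\begin{lemma}\label{lem:ic}
(i) In every Nash equilibrium under every policy,
\begin{equation}\label{eq:ic}
\E\big[a_i(Z_i-\theta)\one\{T_i=t\}\big]\geq0\qquad\text{for all $i$ and $t$.}
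\end{equation}
(ii) If the actions $a_i=o_{T_i}$ prescribed by a schedule satisfy \eqref{eq:ic}, then $\sigma^*$ is a sequential equilibrium profile under the associated open/closed policy.
\end{lemma}

\begin{proof}
(i) Let Player $i$ deviate by defecting whenever $T_i=t$, and hold all dates and seeds fixed. The outcome changes only if $T_i=t$ and $a_i=1$. She then saves $1-r/N=(r/N)\theta$ and loses at most $(r/N)Z_i$. If \eqref{eq:ic} failed, the deviation would be profitable.

(ii) An action taken after ``closed'' affects no message, so defecting is optimal under any belief. Since $o_t$ does not depend on actions, every information set with the message ``open'' is reached under $\sigma^*$. Defecting there stops all later contributions, so contributing is optimal by \eqref{eq:ic}. For consistency, let each player tremble with probability $\eta$. Conditional probabilities are bounded rational functions of $\eta$, so they converge as $\eta\to0$.
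\end{proof}

Two natural arrangements fail at every rate of return. The second is the sampling rule of Anwar, Bruno and SenGupta (2022), read in calendar time.

\begin{proposition}[Deadlines and recent samples]\label{prop:window}
Nobody contributes in any Nash equilibrium if (i) the dates are bounded, or (ii) the dates are independent and, for some fixed $m$, the message at each date $t$ is determined by the sizes and total contributions of Groups $t-m,\ldots,t-1$.
\end{proposition}

\begin{proof}
By \eqref{eq:ic} there can be no last date at which contributions have positive probability. This proves (i). For (ii), suppose $T_i=t>Nm$ and split the window $\{t-Nm,\ldots,t-1\}$ into $N$ blocks of $m$ consecutive dates. One block is empty. Hence $a_i$ is determined by $i$'s seed and by the identities, dates and seeds of those who arrive in the window. Given these, any other player $j$ comes after $t$ with probability at most $\Pr(T_j>t)/\Pr(T_j<t-Nm)$, which tends to zero. So \eqref{eq:ic} excludes contributions at all large dates, and therefore at all dates.
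\end{proof}

\subsection{Symmetric dates}

Suppose now that the dates are i.i.d. The \emph{hazard} at date $t$ is $\Pr(T_i=t\mid T_i\geq t)$. Hazards are small when, for instance, players arrive at a constant rate and the display is updated frequently.

\begin{theorem}[Below the threshold]\label{thm:none}
Let the dates be i.i.d., with any distribution, and let $r<\alpha^*N$. Under every policy and in every Nash equilibrium, with probability one nobody contributes.
\end{theorem}

\begin{theorem}[Above the threshold]\label{thm:all}
For every $\alpha\in(\alpha^*,1)$ there are an integer $K$ and a number $h_0\in(0,1)$, depending only on $\alpha$, with the following property. Let $N>K$ and $r\geq\alpha N$, and let the dates be i.i.d.\ with hazard at most $h_0$ at every date. Then some open/closed policy has a sequential equilibrium in which, with probability one, at least $N-K$ players contribute.
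\end{theorem}

Some loss is unavoidable. If everyone always contributed, a player at date $t$ would expect $(N-1)\Pr(T_1>t)$ later contributions, which is eventually below $\theta$.

To see why $N$ drops out of the threshold, measure time so that each player arrives at rate one. A very late visitor expects to be last unless her message says otherwise. The platform must therefore save its late invitations for the rare histories in which several players, say $J$, are still to come. These histories become less likely at rate $J$, which is also the rate at which the $J$ players arrive. So an invitation is more likely to belong to the end of a run of invitations that began earlier than to the start of a new one. Raising $J$ speeds up both rates equally, and the expected number of contributing successors stays bounded.

Lemma~\ref{lem:hardy} turns this into an inequality, valid for every rule that does not foresee arrivals, with constant $e^\gamma$. The policy of Theorem~\ref{thm:all} shows that the constant cannot be lowered. It stays open until $K$ players remain, and for a short fixed time afterwards. It then tracks an index that jumps by one at each contribution and decays exponentially between contributions. It closes when the index falls to one, or when a time limit is reached. With a suitable random starting value, the index exceeds $x$ with probability $\rho(x)$ given that the campaign is still open, where $\rho$ is the Dickman function. Its mean is $\int_0^\infty\rho=e^\gamma$, and without the time limit this is also the number of further contributions that a contributor expects.

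\subsection{Symmetric dates with observed group sizes}\label{sec:size}

Suppose the platform can count a group before its members act, for example by registering visitors and inviting them together at the next update. The critical marginal per capita return then tends to zero, though slowly.

\begin{theorem}[Size-dependent policies]\label{thm:size}
Let the dates be i.i.d.\ and allow size-dependent policies.
\begin{enumerate}
\item[(i)] If $r<N/(2+\log N)$, nobody contributes in any Nash equilibrium.
\item[(ii)] For every $\varepsilon>0$ there are numbers $h_N\in(0,1)$ with the following property. If $N$ is large, the hazard is $h_N$ at every date and $r\geq(1+\varepsilon)N/\log N$, then some size-dependent open/closed policy has a sequential equilibrium with $(1-o(1))N$ expected contributions.
\end{enumerate}
\end{theorem}

The gain comes from simultaneous moves. Late in the campaign the platform opens only for an unusually large group and for the group that follows it. An invited player is then very likely to belong to the large group, and every member of that group is pivotal for the next one.

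\subsection{Asymmetric and correlated dates}

We return to policies that disclose only the past. The next result drops the assumption that all players have the same distribution of dates.

\begin{theorem}[Asymmetric dates]\label{thm:asym}
\leavevmode
\begin{enumerate}
\item[(i)] If the dates are independent and $r<\sqrt N/10$, nobody contributes in any Nash equilibrium under any policy.
\item[(ii)] If $9\sqrt N\leq r<N$, there are independent dates and an open/closed policy with a sequential equilibrium in which at least $N(1-72N/r^2)$ players always contribute.
\end{enumerate}
\end{theorem}

In (ii), some players belong to cohorts that can visit only in rotation. The players who are still missing can then be about to arrive even though the probability of their absence has been falling slowly. This separates the two rates that coincide in the symmetric case. Correlation separates them completely.

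\begin{proposition}[Correlated dates]\label{prop:corr}
If $r<2N/(N+1)$, nobody contributes in any Nash equilibrium, for any distribution of dates and any policy. If $r>2N/(N+1)$, some distribution and policy give full contribution in a sequential equilibrium.
\end{proposition}

\begin{proof}
The two cases are $\theta>(N-1)/2$ and $\theta<(N-1)/2$. With $G=\sum_ia_i$ we have $\sum_ia_iZ_i\leq G(G-1)/2\leq G(N-1)/2$, so summing \eqref{eq:ic} proves the first claim. For the second, start at date $s\geq1$ with probability $(1-\beta)\beta^{s-1}$, let the players arrive on consecutive dates in uniformly random order, and set $o_t=1$ for all $t$. A player at date $t$ assigns to position $k\leq\min\{t,N\}$ a probability proportional to $\beta^{-k}$. Her expected number of successors is smallest for $t\geq N$, and that value tends to $(N-1)/2$ as $\beta\uparrow1$. Now apply Lemma~\ref{lem:ic}(ii).
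\end{proof}

\section{Remarks}

We set out to learn whether groups that form by themselves in calendar time can support voluntary contributions. For i.i.d.\ arrivals with small hazards, a large crowd and the best disclosure of the past, attainable contributions jump from none to almost all at a marginal per capita return of $1/(1+e^\gamma)$. The low returns that suffice in the earlier literature cannot be obtained from independent arrivals and disclosure of the past. They can be obtained by a fundraiser who approaches donors in a random order from a concealed starting date.

The negative results also apply when each player chooses her date at the outset by independent mixing, because the deviation in Lemma~\ref{lem:ic} remains available. Theorem~\ref{thm:asym}(i) then covers all equilibria, and Theorem~\ref{thm:none} covers those in which all players use the same distribution of dates. Like other unraveling arguments, ours require optimal play at dates that are rarely reached.

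We leave two questions open. One is the exact constant in Theorem~\ref{thm:asym}. The other is the threshold for a platform that sees contributions but not the visits of defectors. Our negative results apply to such a platform, but our constructions do not.

\section*{References}
\begin{enumerate}
\item Abreu, D., \& Brunnermeier, M. K. (2003). Bubbles and crashes. \emph{Econometrica}, 71(1), 173--204.
\item Anwar, C. M. S., Bruno, J., Foucart, R., \& SenGupta, S. (2024). Efficient public good provision between and within groups. arXiv:2303.10514, version of December 2024.
\item Anwar, C. M. S., Bruno, J., \& SenGupta, S. (2022). A group public goods game with position uncertainty. arXiv:2210.08328.
\item Doval, L., \& Ely, J. C. (2020). Sequential information design. \emph{Econometrica}, 88(6), 2575--2608.
\item Gallice, A., \& Monz\'on, I. (2019). Co-operation in social dilemmas through position uncertainty. \emph{Economic Journal}, 129(621), 2137--2154.
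\item Iwaniec, H. (1980). Rosser's sieve. \emph{Acta Arithmetica}, 36, 171--202.
\item Jakobsen, S. K., S{\o}rensen, T. B., \& Conitzer, V. (2016). Timeability of extensive-form games. \emph{Innovations in Theoretical Computer Science}. arXiv:1502.03430.
\item Kreps, D. M., \& Wilson, R. (1982). Sequential equilibria. \emph{Econometrica}, 50(4), 863--894.
\item Moinas, S., \& Pouget, S. (2013). The bubble game: An experimental study of speculation. \emph{Econometrica}, 81(4), 1507--1539.
\item Neyman, A. (1999). Cooperation in repeated games when the number of stages is not commonly known. \emph{Econometrica}, 67(1), 45--64.
\item Nishihara, K. (1997). A resolution of $N$-person prisoners' dilemma. \emph{Economic Theory}, 10(3), 531--540.
\item Penrose, M. D., \& Wade, A. R. (2004). Random minimal directed spanning trees and Dickman-type distributions. \emph{Advances in Applied Probability}, 36(3), 691--714.
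\item Tenenbaum, G. (2015). \emph{Introduction to analytic and probabilistic number theory} (3rd ed.). American Mathematical Society.
\end{enumerate}

\section{Appendix: Proofs}

For i.i.d.\ dates we pass to continuous time. Put $H_t=-\log\Pr(T_i>t)\in[0,\infty]$. Take independent exponential variables $V_1,\ldots,V_N$ with mean one, and realize the dates by
\[
T_i=t\quad\Longleftrightarrow\quad H_{t-1}<V_i\leq H_t.
\]
We call $V_i$ the \emph{time} of Player $i$. In the negative results the times are independent of all seeds, and play depends on them only through the dates. Multiplying \eqref{eq:ic} by $\E[w(V_i)\mid T_i=t]$ and summing therefore gives, for every measurable $w\geq0$,
\begin{equation}\label{eq:wic}
\theta\,\E\sum_ia_iw(V_i)\leq\E\sum_ia_iZ_iw(V_i).
\end{equation}

Number the times from the end, as $S_N<\cdots<S_1$. Let $c_j$ and $Z_{(j)}$ be the values of $a_i$ and $Z_i$ for the player with time $S_j$. Let $\mathcal G_j$ be generated by all seeds and by the identities and times of the arrivals up to and including $S_j$. The gap $S_{j-1}-S_j$ is exponential with rate $j-1$ and independent of $\mathcal G_j$. If the policy discloses only the past, then $c_j$ is $\mathcal G_j$-measurable.

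\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:none}.}

\medskip
Call $w:[0,\infty)\to(0,\infty)$ a \emph{$J$-weight} if $w(s)e^{-(J-1)s}$ is nondecreasing. The first lemma reduces the theorem to an inequality about the last $J$ players. It holds for size-dependent policies too.

\begin{lemma}\label{lem:boot}
Fix a Nash equilibrium and a number $0<\theta_0<\theta$. Suppose that for every $1\leq J\leq N$ and every $J$-weight $w$,
\begin{equation}\label{eq:last}
\E\sum_{j\leq J}c_jZ_{(j)}w(S_j)\leq\theta_0\,\E\sum_{j\leq J}c_jw(S_j).
\end{equation}
Then with probability one nobody contributes.
\end{lemma}

\begin{proof}
Put $A_J=\E\sum_{j=1}^Nc_je^{JS_j}$, so that $A_0\leq N$. Suppose $A_{J-1}<\infty$, and take the $J$-weight $w(s)=e^{(J-1)s}\min\{e^s,M\}$. Then $\E\sum_jc_jw(S_j)\leq MA_{J-1}$ is finite. On the right of \eqref{eq:wic}, use \eqref{eq:last} for $j\leq J$ and $Z_{(j)}\leq N$ for $j>J$. This gives
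\[
(\theta-\theta_0)\,\E\sum_{j=1}^Nc_jw(S_j)\leq N\sum_{j>J}\E e^{JS_j}.
\]
The right side is finite, because for $j>J$ the time $S_j$ is a sum of independent exponential variables whose rates all exceed $J$. Letting $M\to\infty$ shows that $A_J<\infty$. By induction we reach $J=N$, where the right side is zero. Hence $A_N=0$.
\end{proof}

We prove \eqref{eq:last} with $\theta_0=e^\gamma$ by means of the following function.

\begin{lemma}\label{lem:v}
There is a convex, continuously differentiable $v:[0,\infty)\to[0,\infty)$ that vanishes on $[0,1]$ and satisfies
\begin{equation}\label{eq:bellman}
xv'(x)=\max\{v(x),\;x-e^\gamma+v(x+1)\}\qquad\text{for all }x\geq0.
\end{equation}
\end{lemma}

\begin{proof}
For $s>0$ let $\kappa(s)=\exp\big(\gamma+\int_s^\infty e^{-u}u^{-1}du\big)$. Then $\kappa'(s)=-\kappa(s)e^{-s}/s$ and $\kappa(\infty)=e^\gamma$. The standard expansion $\int_s^\infty e^{-u}u^{-1}du=-\gamma-\log s+o(1)$ gives $s\kappa(s)\to1$ as $s\to0$. Define $v=0$ on $[0,1]$ and
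\[
v'(x)=\int_0^\infty\kappa(s)\big(e^{-s}-e^{-sx}\big)\,ds\qquad(x\geq1).
\]
This integral is finite, continuous and increasing in $x$, and zero at $x=1$. Integrating it over $[1,x+1]$ gives
\[
v(x+1)=\int_0^\infty\kappa(s)\Big(xe^{-s}-\frac{e^{-s}(1-e^{-sx})}{s}\Big)ds.
\]
Hence, for $x\geq1$,
\begin{align*}
v(x+1)-xv'(x)&=\int_0^\infty\kappa(s)\Big(xe^{-sx}-\frac{e^{-s}(1-e^{-sx})}{s}\Big)ds\\
&=\Big[\kappa(s)(1-e^{-sx})\Big]_{s=0}^{s=\infty}=e^\gamma-x.
\end{align*}
Convexity and $v(0)=0$ give $v(x)\leq xv'(x)$, so \eqref{eq:bellman} holds for $x\geq1$. For $x\leq1$ we have $x-e^\gamma+v(x+1)\leq1-e^\gamma+v(2)=v'(1)=0$, and both sides of \eqref{eq:bellman} vanish.
\end{proof}

\begin{lemma}\label{lem:hardy}
If each $c_j\in\{0,1\}$ is $\mathcal G_j$-measurable and $w$ is a $J$-weight, then
\[
\E\sum_{l<j\leq J}c_lc_jw(S_j)\leq e^\gamma\,\E\sum_{j\leq J}c_jw(S_j).
\]
\end{lemma}

\begin{proof}
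We may assume that the right side is finite. For $j\leq J$ put
\[
w_j=w(S_j),\qquad Y_j=\sum_{l=j}^Jc_lw_l,\qquad \Phi_j=w_j\,v(Y_j/w_j).
\]
Since $w$ is nondecreasing, $Y_j/w_j\leq N$. So $0\leq\Phi_j\leq v'(N)Y_j$, and $\Phi_j$ is integrable. Also $\Phi_J=0$, because $Y_J/w_J\leq1$.

Let $2\leq j\leq J$. Apply \eqref{eq:bellman} at $x=Y_j/w_{j-1}$ and multiply by $w_{j-1}$. For either value of $c_{j-1}$ we obtain
\[
\Phi_{j-1}+c_{j-1}\big(Y_j-e^\gamma w_{j-1}\big)\leq Y_j\,v'(Y_j/w_{j-1}).
\]
The variable $\exp(-(j-1)(S_{j-1}-S_j))$ is uniform on $(0,1)$ and independent of $\mathcal G_j$. It is at least $w_j/w_{j-1}$, because $w$ is a $J$-weight and $j\leq J$. As $v'$ is nondecreasing,
\[
\E\big[Y_j\,v'(Y_j/w_{j-1})\mid\mathcal G_j\big]\leq Y_j\int_0^1v'(uY_j/w_j)\,du=\Phi_j.
\]
Taking expectations and summing over $j$ yields
\[
\E\Phi_1+\E\sum_{j=2}^Jc_{j-1}Y_j\leq e^\gamma\,\E\sum_{j=2}^Jc_{j-1}w_{j-1}.
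\]
The sum on the left is the double sum in the statement, and $\Phi_1\geq0$.
\end{proof}

A later date implies a later time, so $Z_{(j)}\leq\sum_{l<j}c_l$. Lemma~\ref{lem:hardy} therefore gives \eqref{eq:last} with $\theta_0=e^\gamma$. Since $r<\alpha^*N$ means $\theta>e^\gamma$, Lemma~\ref{lem:boot} proves the theorem.\hfill\qedsymbol

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:all}.}

\medskip
Lowering $\theta$ relaxes \eqref{eq:ic}, so we may take $\theta=1/\alpha-1<e^\gamma$. We first construct a closing rule for a Poisson process. We then transfer it to finitely many players, and finally to dates.

The Dickman function $\rho$ is continuous, equals one on $[0,1]$, and satisfies $x\rho'(x)=-\rho(x-1)$ for $x>1$. It is positive and nonincreasing, $\rho(x)\leq1/\Gamma(x+1)$, and $\int_0^\infty\rho=e^\gamma$ (Tenenbaum, 2015, Chapter III.5). Let $X_0$ be a random variable with $\Pr(X_0>x)=\rho(x)$. It exceeds one almost surely, and has mean $e^\gamma$ and finite variance. Given an independent Poisson process of rate one on $(0,\infty)$, with points denoted by $p$, put
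\[
X_u=e^{-u}\Big(X_0+\sum_{p\leq u}e^p\Big),\qquad\omega_0=\inf\{u:X_u\leq1\}.
\]

\begin{lemma}\label{lem:qsd}
For all $u,x\geq0$ we have $\Pr(\omega_0>u,\ X_u>x)=e^{-u}\rho(x)$.
\end{lemma}

\begin{proof}
Denote the left side by $Q_u(x)$. For $x\leq1$ we have $Q_u(x)=Q_u(1)$. For $x\geq1$, either there is no point in $(0,u]$ or there is a last one, at $u-y$. Hence
\[
Q_u(x)=e^{-u}\rho(xe^u)+\int_0^ue^{-y}Q_{u-y}(xe^y-1)\,dy.
\]
The function $e^{-u}\rho(x)$ satisfies both relations, because $\frac{d}{dy}\rho(xe^y)=-\rho(xe^y-1)$. The two solutions differ by at most one. Iterating the relations bounds the difference by $u^n/n!$ for every $n$, so it is zero.
\end{proof}

In particular, $\omega_0$ is exponential with mean one. We now delay the rule by three units of time and cap its length. Given $U$, let
\[
\omega=3+\min\{\omega_0,U\},
\]
where $\omega_0$ is computed from the points after time 3, shifted back by 3. Define
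\[
\Psi(y)=\E\sum_{p\leq\min\{y,\omega\}}e^p\big(\#\{p':p<p'\leq\omega\}-\theta\big).
\]

\begin{lemma}\label{lem:poisson}
If $U$ is large enough, then $\Psi(y)\geq1/2$ for all $y\geq1$.
\end{lemma}

\begin{proof}
First consider the rule without the delay. Let $\phi(y)$ be the expected number of points up to $\min\{\omega_0,y\}$ when the index starts from $X_0+1$. This function is nondecreasing. By Lemma~\ref{lem:qsd}, points before $\omega_0$ have intensity $e^{-u}du$, and just before such a point the index has the law of $X_0$. By the Markov property, such a point at $u\leq U$ has on average $\phi(U-u)$ successors up to $\min\{\omega_0,U\}$.

Compute the expected sum of $e^p$ over pairs $p<p'\leq\min\{\omega_0,U\}$ in two ways, grouping first by $p$ and then by $p'$. This gives
\[
\int_0^U\phi(U-u)\,du=\E\int_0^U\one\{\omega_0>u\}\big(e^uX_u-X_0\big)du\geq e^\gamma U-\E[X_0\omega_0].
\]
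The last expectation is finite by the Cauchy--Schwarz inequality. Take $U\geq5$ so large that the right side is at least $\theta U$. Since $\phi(U-u)$ is nonincreasing in $u$,
\begin{equation}\label{eq:partial}
\int_0^y\big(\phi(U-u)-\theta\big)du\geq0\qquad(0\leq y\leq U).
\end{equation}

Now restore the delay. A point at $u\leq3$ has on average $3-u+\E\min\{\omega_0,U\}=4-u-e^{-U}$ successors up to $\omega$. Since $\theta+e^{-U}<1.8$, for $1\leq y\leq3$ we get
\[
\Psi(y)\geq\int_0^ye^u(2.2-u)\,du=(3.2-y)e^y-3.2>\tfrac12.
\]
For the last step, the expression increases and then decreases, and it exceeds $1/2$ at both $y=1$ and $y=3$. For $0\leq y\leq U$, the difference $\Psi(3+y)-\Psi(3)$ is $e^3$ times the integral in \eqref{eq:partial}. Beyond $3+U$ the function $\Psi$ is constant.
\end{proof}

Fix such a $U$. Replace the Poisson points by $J-1$ independent exponential variables with mean $J$, and compute $\omega$ from them and $X_0$ by the same rule. To allow for the lag between updates, for $0\leq\delta\leq1$ put
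\[
D_\delta(p)=\#\{p':p+\delta<p'\leq\omega\}-\theta\,\one\{p\leq\omega+\delta\}.
\]
Let $\psi$ be the density of the signed measure $B\mapsto\E\sum_{p\in B}D_\delta(p)$. It is bounded and vanishes beyond $M=U+4$.

\begin{lemma}\label{lem:finite}
There are $J\geq3$ and $\delta\in(0,1]$, depending only on $\theta$, such that
\begin{equation}\label{eq:warm}
(J-2)\big(e^{-(1+\delta)/J}-e^{-3/J}\big)\geq\theta
\end{equation}
and $\int_0^ye^u\psi(u)\,du\geq0$ for all $y\geq0$.
\end{lemma}

\begin{proof}
As $J\to\infty$ and $\delta\to0$, the left side of \eqref{eq:warm} tends to $2>\theta$. It is the expected number of other points in $(1+\delta,3]$, given a point at $u\leq1$. Since $\omega\geq3$, \eqref{eq:warm} implies $\psi\geq0$ on $[0,1]$. By Lemma~\ref{lem:poisson}, it remains to show that $\E\sum_{p\leq y}e^pD_\delta(p)\to\Psi(y)$ uniformly in $y$.

Only points in $[0,M]$ matter. At a configuration of $n$ points in this interval, the density of the new law with respect to the Poisson law is
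\[
R_J=\frac{(J-1)(J-2)\cdots(J-n)}{J^n}\exp\Big(\frac{(n+1)M-\sum p}{J}\Big).
\]
It tends to one, and $0\leq R_J\leq e^{n+1}$ for $J\geq M$. For each configuration, $D_\delta(p)=D_0(p)$ at all its points once $\delta$ is small. For every $y$, the error is at most the Poisson expectation of
\[
e^M\sum_{p\leq M}\big|R_JD_\delta(p)-D_0(p)\big|.
\]
This variable tends to zero and is bounded by the integrable variable $2n(n+2)e^{M+n+1}$. Dominated convergence completes the proof.
\end{proof}

Take $K=J-1$ and $h_0=1-e^{-\delta/J}$. The hazard condition then says that $H_t-H_{t-1}\leq\delta/J$ for all $t$. Whenever a player arrives, the platform uses its seed to draw her time $V_i$ from its conditional law given $T_i$. It also draws $X_0$.

Call a player \emph{early} if $V_i\leq S_J$ and \emph{late} otherwise. The \emph{age} of a late player is $p=J(V_i-S_J)$. The $J-1$ ages are independent exponential variables with mean $J$, independent of $X_0$ and of the arrivals up to $S_J$. Compute $\omega$ from the ages, and use the schedule
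\[
o_t=\one\{H_{t-1}<S_J+\omega/J\}.
\]
Since $S_J+\omega/J$ is a stopping time, $o_t$ is determined by the seed and the arrivals before date $t$. Every player with $V_i\leq S_J+\omega/J$ is asked to contribute, and this includes all $N-K$ early players.

The schedule treats players symmetrically, so it suffices to check the sum of \eqref{eq:ic} over $i$ at each date $t$. We treat early and late players separately, using the fact that times more than $\delta/J$ apart belong to different dates.

If $i$ is early, every player with age in $(\delta,3]$ contributes at a later date. By \eqref{eq:warm}, the expectation of $Z_i$ given the arrivals up to $S_J$ is at least $\theta$. So early players add a nonnegative amount.

If $i$ is late with age $p$, she contributes if $p\leq\omega$ and only if $p\leq\omega+\delta$. Every player with age in $(p+\delta,\omega]$ contributes at a later date. Hence $a_i(Z_i-\theta)\geq D_\delta(p)$. The density of $S_J$ is $e^{-Js}f(s)$, where $f(s)$ is a positive multiple of $(1-e^{-s})^{N-J}$ for $s>0$ and is zero otherwise. So late players add at least
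\[
\int_{H_{t-1}}^{H_t}e^{-Js}\int_0^\infty f(s-u/J)\,e^u\psi(u)\,du\,ds.
\]
The function $u\mapsto f(s-u/J)$ is nonnegative and nonincreasing, so it is, almost everywhere, a nonnegative mixture of indicators of intervals $[0,y]$. The inner integral is therefore nonnegative by Lemma~\ref{lem:finite}. This proves \eqref{eq:ic}, and Lemma~\ref{lem:ic}(ii) applies.\hfill\qedsymbol

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:size}.}

\medskip
(i) The hypothesis says that $\theta>1+\log N$. By Lemma~\ref{lem:boot} it suffices to prove \eqref{eq:last} with $\theta_0=1+\log N$. For $J=1$ the left side is zero. For $J\geq2$ it is the expected sum of $w(V_i)$ over pairs $(i,l)$ of contributors among the last $J$ players with $T_i<T_l$. Call such a pair \emph{near} if $V_l\leq H_{T_i}+(\log N)/(J-1)$, and \emph{far} otherwise.

In a far pair $w(V_i)\leq w(V_l)/N$, and each $l$ occurs in at most $N$ pairs. So the far pairs add at most $\E\sum_{j\leq J}c_jw(S_j)$.

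For the near pairs with $T_i=t$, condition on all seeds and on the identities and times of arrivals up to $H_t$. These determine $a_i$, $V_i$ and whether $i$ is among the last $J$. If she is, at most $J-1$ players remain, each with an exponential waiting time of mean one. The expected number who come within $(\log N)/(J-1)$ is at most $\log N$. So the near pairs add at most $(\log N)\,\E\sum_{j\leq J}c_jw(S_j)$, as required.

\medskip
(ii) Put $\beta=1/(1+\varepsilon)$ and $z=\beta\log N$. We may take $\theta=z-1$. Fix $\beta<\beta_1<\beta_2<1$ and set
\[
k=\lfloor N^{\beta_1}\rfloor,\qquad J=\lfloor N^{\beta_2}\rfloor,\qquad h=h_N=z/J,\qquad q=1-h.
\]
All inequalities below are for large $N$. The platform privately chooses between two symmetric schedules. The \emph{surplus} of a schedule at date $t$ is the sum over $i$ of the left side of \eqref{eq:ic}.

\emph{First schedule.} Let $B_t$ be the event that exactly $k$ players come at date $t$ and exactly $J$ come later, with $B_0$ empty. The platform can recognize $B_t$ once it knows the size of Group $t$. The events $B_t$ are disjoint. If $B_t$ occurs, the platform opens at dates $t$ and $t+1$. It is closed at all other dates.

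The probability $\pi_t$ of $B_t$, for $t\geq1$, is proportional to $(1-q^{t-1})^{N-k-J}q^{(k+J)t}$. As $q^{-(k+J)}=e^{z+o(1)}$, we have $\pi_{t-1}\leq2N^\beta\pi_t$. Given $B_t$, Group $t+1$ has expected size $Jh=z$. The surplus at every date $t$ is therefore
\[
\pi_tk(z-\theta)-\pi_{t-1}z\theta\geq\pi_t\big(k-2z^2N^\beta\big)\geq\pi_t.
\]

\emph{Second schedule.} Put $p_0=(k+J)/N$. Let $t_1$ be the last date with $q^{t_1-1}\geq p_0$, and let $t_0=t_1-\lceil2zk\log N\rceil$. Since $q^{t_1}\to0$ and $h(t_1-t_0)\to0$, we have $q^{t_0}\to0$, and in particular $t_0\geq1$. The platform draws an independent deadline $L\in\{t_0,\ldots,t_1\}$ with $\Pr(L\geq t)=(\theta/z)^{t-t_0}$ on this range. It opens at the dates $t\leq L$.

A player invited at $t<t_1$ expects at least $(\theta/z)(N-1)hq^t\geq(\theta/z)Jh=\theta$ contributions at the next date. So the surplus is nonnegative at every date other than $t_1$. At $t_1$ it is at least
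\[
-\theta N(1-1/z)^{t_1-t_0}\geq-N^{2-2k}.
\]

\emph{Combining them.} We bound $\pi_{t_1}$ from below. A binomial variable with parameters $N$ and $p_0$ has mode $k+J$, so it takes that value with probability at least $1/(N+1)$. The number $p_1=q^{t_1-1}$ satisfies $0\leq N(p_1-p_0)\leq z+o(1)$. Replacing $p_0$ by $p_1$ multiplies that probability by at least
\[
\Big(\frac{1-p_1}{1-p_0}\Big)^N\geq e^{-2N(p_1-p_0)}\geq N^{-2}.
\]
If $k+J$ players remain before date $t_1$, exactly $k$ of them come at $t_1$ with probability at least $h^kq^J\geq N^{-k-1}$. Hence $\pi_{t_1}\geq N^{-k-5}$.

Use the first schedule with probability $1/N$ and the second otherwise. The surplus at $t_1$ is at least $N^{-k-6}-N^{2-2k}>0$, and it is nonnegative at all other dates. By symmetry \eqref{eq:ic} holds, and Lemma~\ref{lem:ic}(ii) applies. Expected contributions are at least $(N-1)(1-q^{t_0})=(1-o(1))N$.\hfill\qedsymbol

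\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:asym}.}

\medskip
(i) Here we obtain the time $V_i$ by subtracting from $T_i$ an independent variable that is uniform on $(0,1)$. The times are independent and have no atoms. Inequality \eqref{eq:wic} still holds, and $a_i$ is determined by the seeds and the arrivals up to $V_i$.

Let $G(s)$ be the number of contributors with time greater than $s$, and suppose $m_0=\E G(0)>0$. The function $\E G(s)$ is continuous, nonincreasing and tends to zero. So we can choose $0=s_0<s_1<\cdots$ with $\E G(s_l)=m_l:=4^{-l}m_0$. Let $g_l$ count the contributors with time in $(s_l,s_{l+1}]$. Then $G(s_n)=\sum_{l\geq n}g_l$ almost surely. Taking $w=\one_{(s_n,\infty)}$ in \eqref{eq:wic} gives
\begin{equation}\label{eq:tail}
2\theta m_n\leq\E\big[G(s_n)^2\big].
\end{equation}

Put $q_{i,l}=\Pr(V_i\leq s_{l+1}\mid V_i>s_l)$, or zero if the condition has probability zero. Call a set $R\subseteq I$ \emph{plausible at $l$} if
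\[
\prod_{i\in R}\Pr(V_i>s_l)\geq2^{-N}N^{-2}m_l.
\]
The empty set is plausible. Let $R_l$ maximize $\sum_{i\in R}q_{i,l}$ over the sets that are plausible at $l$, and let $\lambda_l\leq N$ be the maximum.

We first bound $\theta$ in terms of the $\lambda_l$. The set of players who remain after $s_l$ is implausible with probability at most $N^{-2}m_l$, so that event adds at most $m_l$ to $\E g_l^2$. Suppose the set is plausible, and condition on the seeds and the arrivals up to a contribution in $(s_l,s_{l+1}]$. Each player $j$ who is still to come arrives by $s_{l+1}$ with probability at most $q_{j,l}$. So at most $\lambda_l$ further arrivals are expected in the interval. Since $g_l^2$ equals $g_l$ plus twice the number of pairs of contributors in the interval,
\[
\E g_l^2\leq m_l+(1+2\lambda_l)\E g_l\leq2(1+\lambda_l)m_l.
\]
By \eqref{eq:tail} and Minkowski's inequality, $\sqrt\theta\leq\sum_{l\geq0}2^{-l}\sqrt{1+\lambda_{n+l}}$. The Cauchy--Schwarz inequality then gives $\theta\leq4+2\sum_{l\geq0}2^{-l}\lambda_{n+l}$. Averaging over $n=0,\ldots,M-1$, with the game fixed and $M\to\infty$, we obtain
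\begin{equation}\label{eq:avg}
\theta\leq4+\frac4M\sum_{l<M}\lambda_l+O(1/M).
\end{equation}

Next we bound the average of the $\lambda_l$. Put $x_{i,l}=q_{i,l}\one\{i\in R_l\}\in[0,1]$ and $y_{i,l}=\sum_{n<l}x_{i,n}$. Then
\[
\Pr(V_i>s_l)=\prod_{n<l}(1-q_{i,n})\leq e^{-y_{i,l}}.
\]
Since $R_l$ is plausible, $\sum_{i\in R_l}y_{i,l}\leq l\log4+C$, where $C$ does not depend on $l$. Hence
\[
\sum_iy_{i,M}^2=\sum_{l<M}\sum_i\big(2x_{i,l}y_{i,l}+x_{i,l}^2\big)\leq M^2\log4+O(M).
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{l<M}\lambda_l=\sum_iy_{i,M}\leq M\sqrt{N\log4}+O(1).
\]
Letting $M\to\infty$ in \eqref{eq:avg} gives $N/r=1+\theta\leq5+4\sqrt{N\log4}\leq10\sqrt N$. So contributions require $r\geq\sqrt N/10$.

\medskip
(ii) Put $n=\lceil6\theta\rceil$ and $b=2n+2$. Then
\[
nb\leq2(6\theta+1)(6\theta+2)\leq72N^2/r^2<N.
\]
For convenience we number the dates from zero. Let $N-nb$ players come at date 0. Divide the others into $b$ cohorts of size $n$. Cohort $c\in\{1,\ldots,b\}$ can visit at dates $c,c+b,c+2b,\ldots$, and each member independently takes each opportunity with probability $1/2$ until she has come.

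For $t\geq1$, let $B_t$ be the event that no member of the cohorts of dates $t$ and $t+1$ has come before $t$. Then $\Pr(B_t)\geq4^{-n\lfloor t/b\rfloor}$, and so
\[
\sum_{t\geq1}\frac{2^{-t-1}}{\Pr(B_t)}\leq\frac12+\sum_{k\geq1}4^{nk}2^{-kb}=\frac56.
\]
The platform can therefore draw an independent $L\in\{1,2,\ldots\}\cup\{\infty\}$ such that the event $A_t=\{L=t\}\cap B_t$ has probability $2^{-t-1}$ for every $t\geq1$. It opens at date 0, and at dates $t$ and $t+1$ if $A_t$ occurs. It is closed at all other dates.

A player at date 0 expects $\sum_t2^{-t-1}n=n/2\geq\theta$ later contributions. Now take a member of the cohort of date $t\geq1$. With probability $2^{-t-2}$ she comes at $t$ and $A_t$ occurs, and she then expects $n/2$ later contributions. With probability at most $2^{-t-1}$ she comes at $t$ and $A_{t-1}$ occurs (take $A_0$ to be empty), and there are then no later contributions. The left side of \eqref{eq:ic} is thus at least $2^{-t-2}(n/2-3\theta)\geq0$. Lemma~\ref{lem:ic}(ii) applies, and the $N-nb\geq N(1-72N/r^2)$ players of date 0 always contribute.\hfill\qedsymbol

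\end{document}
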